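# A SHORT PROOF OF THE LIMIT THEOREM FOR THE STAR CONNECTION HEURISTIC

Claude

*Autonomous unpublished manuscript*

Bramel and Simchi-Levi showed that the cost per customer of their star connection heuristic for capacitated vehicle routing converges almost surely to the same limit as the optimal cost per customer. We give a short, self-contained proof in their setting: locations are i.i.d. in a compact region, demands are i.i.d. and independent of the locations, and the location problem inside the heuristic is solved optimally. Subadditivity reduces the theorem to two inequalities between expectations, each proved in one paragraph with the locations held fixed. The service region is never partitioned, and the limit of the optimal cost is obtained in the same argument.

---

In the capacitated vehicle routing problem (**CVRP**), identical vehicles based at a depot must deliver unsplit loads to $n$ customers while traveling as little as possible. The star connection heuristic (**SC**) of Bramel and Simchi-Levi (1995) groups the customers by solving a capacitated concentrator location problem (**CCLP**). Their main result, Theorem 2 of that paper, concerns random instances of the kind described above. It says that the cost per customer tends almost surely to $2\gamma E(d)$, where $\gamma$ is the bin packing constant of the demands and $E(d)$ is the mean distance to the depot.

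Their proof imports two results from earlier work, published in Bramel et al. (1992). One is the matching lower bound on the optimal cost. The other is an almost sure estimate for a weighted sum of bin packing numbers over the squares of a grid. The simplest complete treatment we know is in the textbook of Bramel and Simchi-Levi (1997), which we summarize from memory. It cuts the region into concentric rings for the lower bound and into squares for the upper bound. For each partition, it finds the almost sure behavior of the packing problems that arise, each involving a random number of customers, and then lets the mesh tend to zero.

Our proof needs none of these steps. The subadditivity argument that gives the existence of $\gamma$ also shows that the **CVRP** and **CCLP** costs per customer converge to constants, so it is enough to compare expectations. In expectation, the lower bound holds for every $n$ with no error term. For the upper bound, we cut a traveling salesman tour into blocks of exactly $k$ customers. All blocks then have the same expected packing number, and no limit theorem is needed within a block.

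The ingredients have known sources. Counting the vehicles that travel beyond a given radius is the idea of the ring argument, and serving a bin by a star is taken from Bramel and Simchi-Levi. The analysis of tour partitioning, with bounds made of a radial term and a tour term, goes back to Haimovich and Rinnooy Kan (1985) for equal demands. Nie and Zhou (2023), also for equal demands, cut an angular ordering into blocks of several vehicle loads and solve each block separately. Packing in blocks of fixed size is standard in stochastic bin packing; see Coffman and Lueker (1991). Our contribution is to combine these ideas at the level of expectations, which removes both partitions of the region.

Section 1 defines the model and the heuristic and makes the reduction to expectations. Section 2 proves the two inequalities, and Section 3 deduces the theorem. Section 4 discusses the assumptions and some extensions. The Appendix proves the classical subadditivity lemma, so that no step rests on a citation.

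## 1. PRELIMINARIES

Scale the vehicle capacity to 1. Customer $i$ has location $x_i$ and demand $w_i$. The locations are i.i.d. in a compact subset of $\mathbb{R}^2$. The demands are i.i.d. with an arbitrary distribution $\Phi$ on $[0,1]$ and are independent of the locations. Let $x_0$ be the depot, and put $d_i=\|x_i-x_0\|$, $d_{ij}=\|x_i-x_j\|$ and $E(d)=E\,d_1$. Let $D$ be a constant that bounds all the $d_i$, and let $N=\{1,\dots,n\}$.

A set of customers is *servable* if its total demand is at most 1. For a finite set $S$ of customers, we use the following notation.

- $L_0(S)$ is the length of a shortest tour through $S$ and the depot.
- $b(S)$ is the least number of servable sets, or *bins*, into which $S$ can be partitioned, with $b(\emptyset)=0$.
- $Z^*(S)$ is the optimal **CVRP** cost, that is, the minimum of $\sum_l L_0(S_l)$ over partitions of $S$ into servable sets $S_l$.

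### 1.1. The Heuristic

A solution of the **CCLP** on $S$ is a partition of $S$ into servable sets $S_1,\dots,S_m$, together with distinct *seeds* $j_1,\dots,j_m\in S$. Its cost is

$$\sum_{l=1}^m\Big(2d_{j_l}+\sum_{i\in S_l}2d_{ij_l}\Big).$$

Let $Z^L(S)$ be the minimum cost. The **SC** heuristic finds an optimal solution on $N$ and serves each $S_l$ by a shortest tour, at total cost $Z_n^{\rm SC}=\sum_l L_0(S_l)$.

The $l$th term of the **CCLP** cost is the length of a closed walk through the depot and $S_l$, so it is at least $L_0(S_l)$. Writing $Z_n^*=Z^*(N)$ and $Z_n^L=Z^L(N)$, we therefore have

$$Z_n^*\le Z_n^{\rm SC}\le Z_n^L, \tag{1}$$

however ties are broken.

### 1.2. Reduction to Expectations

The next lemma is an elementary special case of the subadditive ergodic theorem of Kingman (1968), and is proved in the Appendix.

**Lemma 1.** *Let $f(S)$ be a measurable symmetric function of the data $(x_i,w_i)_{i\in S}$, given by the same rule for all sets of the same size. Suppose that $0\le f(S)\le C|S|$ for a constant $C$, and that $f(S\cup S')\le f(S)+f(S')$ for disjoint $S$ and $S'$. Then*

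$$\lim_{n\to\infty}\frac{f(N)}{n}=\lim_{n\to\infty}\frac{Ef(N)}{n}=\inf_{n\ge1}\frac{Ef(N)}{n}\qquad(a.s.).$$

The lemma applies to $b$, $Z^*$ and $Z^L$. In each case, solutions on disjoint sets combine into a solution on their union, and serving every customer alone shows that we may take $C=\max\{1,2D\}$. Call the three limits $\gamma$, $c^*$ and $c^L$, respectively. In particular, the bin packing constant satisfies

$$\gamma=\inf_{k\ge1}\gamma_k,\qquad\text{where}\quad\gamma_k=\frac1k\,E\,b(\{1,\dots,k\}).$$

By (1), our task is to show that $c^*=c^L=2\gamma E(d)$.

## 2. BOUNDS FOR FIXED LOCATIONS

In this section the locations are arbitrary and fixed, and $E_w$ denotes expectation over the demands. If a nonempty set $S$ is chosen using only the locations, its demands are i.i.d. with distribution $\Phi$. Hence

$$E_w\,b(S)=\gamma_{|S|}\,|S|\ \ge\ \gamma\,|S|. \tag{2}$$

This is the only probabilistic fact used in the section.

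### 2.1. A Lower Bound

**Lemma 2.** *For every $n$,*

$$E_wZ_n^*\ \ge\ 2\gamma\sum_{i=1}^n d_i.$$

**Proof.** For $r\ge0$, let $N_r=\{i\in N:d_i>r\}$. In an optimal routing, let $r_l$ be the largest $d_i$ on route $l$, so that this route has length at least $2r_l$. The routes with $r_l>r$ serve all of $N_r$, so there are at least $b(N_r)$ of them. Thus

$$Z_n^*\ \ge\ 2\sum_l r_l\ =\ 2\int_0^\infty\big|\{l:r_l>r\}\big|\,dr\ \ge\ 2\int_0^\infty b(N_r)\,dr.$$

By (2), the expectation of the right-hand side is at least $2\gamma\int_0^\infty|N_r|\,dr=2\gamma\sum_i d_i$. ∎

### 2.2. An Upper Bound

**Lemma 3.** *If $k$ divides $n$, then*

$$E_wZ_n^L\ \le\ 2\gamma_k\sum_{i=1}^n d_i+2k\,L_0(N).$$

**Proof.** Without looking at the demands, fix a shortest tour through $N$ and the depot, and cut it into blocks of $k$ consecutive customers. For a block $G$, let $\ell_G$ be the length of the piece of tour from its first customer to its last, and let $\rho_G=\min_{i\in G}d_i$. Then $d_{ij}\le\ell_G$ and $d_j\le\rho_G+\ell_G$ for all $i,j\in G$.

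Pack each block $G$ into $b(G)$ bins, and take any member of a bin as its seed. A bin $B\subseteq G$ contributes at most

$$2(\rho_G+\ell_G)+2(|B|-1)\ell_G=2\rho_G+2|B|\,\ell_G$$

to the **CCLP** cost. Summing over all bins gives

$$Z_n^L\ \le\ 2\sum_G\rho_G\,b(G)+2k\sum_G\ell_G.$$

By (2), $\rho_G\,E_wb(G)=\gamma_k\,k\rho_G\le\gamma_k\sum_{i\in G}d_i$. Since the pieces of tour share no edge, $\sum_G\ell_G\le L_0(N)$. The lemma follows. ∎

## 3. ASYMPTOTIC OPTIMALITY

The two bounds meet because a single tour has negligible length per customer.

**Theorem 1** (Bramel and Simchi-Levi 1995, Theorems 1 and 2). *Suppose that the locations are i.i.d. in a compact subset of $\mathbb{R}^2$, and that the demands are i.i.d. on $[0,1]$ and independent of the locations. Then the **SC** heuristic, with the **CCLP** solved optimally, satisfies*

$$\lim_{n\to\infty}\frac{Z_n^{\rm SC}}{n}=\lim_{n\to\infty}\frac{Z_n^*}{n}=2\gamma E(d)\qquad(a.s.).$$

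*In particular, $Z_n^{\rm SC}/Z_n^*\to1$ almost surely whenever $\gamma E(d)>0$.*

**Proof.** Let $\delta_i=\min_{0\le j<i}\|x_i-x_j\|$. Adding the customers one at a time, each by a round trip from the nearest earlier point, gives $L_0(N)\le2\sum_{i=1}^n\delta_i$. For any $\epsilon>0$, the points with $\delta_i\ge\epsilon$ are pairwise at least $\epsilon$ apart, so by compactness there are finitely many of them. Thus $\delta_i\to0$. Since $\delta_i\le D$, also $E\delta_i\to0$, and hence $EL_0(N)/n\to0$.

Now fix $k$. Average Lemmas 2 and 3 over the locations, divide by $n$, and let $n\to\infty$ through multiples of $k$. With Lemma 1 and (1), this gives

$$2\gamma E(d)\ \le\ c^*\ \le\ c^L\ \le\ 2\gamma_kE(d).$$

Taking the infimum over $k$ yields $c^*=c^L=2\gamma E(d)$. The theorem now follows from (1). ∎

The estimate of $L_0(N)$ used here is classical. See Rosenkrantz, Stearns and Lewis (1977) for the insertion bound, and Few (1955) for the sharper estimate $O(\sqrt n)$.

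## 4. REMARKS AND EXTENSIONS

Two of our hypotheses are left implicit in the original statement, although the original proof uses both. The first is that the **CCLP** is solved optimally. An additive error of $o(n)$ is harmless, since it only adds $o(n)$ to the right-hand side of (1).

The second is that demands are independent of locations, and the formula can fail without it. Suppose that each customer is equally likely to have demand $1/2$ at a fixed point at distance 1 from the depot, or demand 1 at a fixed point at distance 2. Then $\gamma=3/4$ and $2\gamma E(d)=9/4$, while $Z_n^{\rm SC}/n\ge Z_n^*/n\to5/2$ almost surely.

Lemma 3 is consistent with the negative results of Bienstock, Bramel and Simchi-Levi (1993) on route first-cluster second heuristics. In those heuristics each vehicle serves consecutive customers of the tour, whereas here a vehicle may serve any servable subset of a block.

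The proof uses only compactness and the triangle inequality, so it holds unchanged in any compact metric space. It also covers demands that are i.i.d. vectors in $[0,1]^p$, independent of the locations, with capacity 1 in each coordinate. In that case $\gamma$ is the corresponding vector packing constant. Indeed, the only properties of the capacity constraint that we used are that single customers are servable and that subsets of servable sets are servable.

## APPENDIX

**Proof of Lemma 1.** We use the second moment argument of Kesten (1973) and Hammersley (1974). Put $f_n=f(N)$, $m_n=Ef_n/n$, $v_n=\operatorname{Var}(f_n/n)$ and $c=\inf_n m_n$. Splitting $N$ into sets of size $k$ and a smaller remainder gives $m_n\le m_k+Ck/n$. Hence $m_n\to c$.

We have $0\le f_{2n}\le f_n+f_n'$, where $f_n'=f(\{n+1,\dots,2n\})$ is an independent copy of $f_n$. Dividing by $2n$, squaring and taking expectations gives

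$$v_{2n}+m_{2n}^2\ \le\ \tfrac12v_n+m_n^2.$$

Summing over $n=k,2k,\dots,2^Jk$ yields $\sum_{j=0}^Jv_{2^jk}\le2(v_k+m_k^2)$ for every $J$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $f_n/n\to c$ along each of the sequences $(2^jk)_{j\ge0}$, $k=1,2,\dots$.

Fix $K$ and merge the sequences with $K\le k<2K$. Convergence holds along the merged sequence, whose consecutive terms $p<q$ satisfy $q-p\le p/K$. For $p\le n\le q$, subadditivity gives $f_q-C(q-p)\le f_n\le f_p+C(q-p)$, and so

$$\frac{f_q}{q}-\frac CK\ \le\ \frac{f_n}{n}\ \le\ \frac{f_p}{p}+\frac CK.$$

Letting $n\to\infty$ and then $K\to\infty$ completes the proof. ∎
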